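# Half a Bit per Node: A Sharp Threshold for the Labeling Trick on Quasiregular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The labeling trick turns a sufficiently expressive Graph Neural Network (GNN) into a structural encoder of subgraphs. In the worst case, the order of that GNN must be linear in the number of nodes $n$. The known hard cases rely on exact symmetries, which the labels of a typical subgraph might be expected to destroy. We determine when this happens for independent node labels on *quasiregular* graphs, a class containing the Cai–Fürer–Immerman graphs and multipedes. If a fixed label distribution has more than half a bit of collision entropy, order $O(\log n)$ suffices with high probability on every quasiregular graph, and this is tight. If it has less, there are quasiregular graphs of degree six and a polynomial-time subgraph property on which every model of order up to $\gamma n$ has accuracy at most $1/2+e^{-\gamma n}$, for a constant $\gamma>0$. For zero-one labels, the transition occurs at subgraph density $(1-\sqrt{\sqrt2-1})/2\approx0.178$. Whether the upper bound extends to all graphs remains open.

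## 1 Introduction

Many prediction targets are subgraphs of one large graph, such as the proteins of a biological process or the symptoms of a disease (Alsentzer et al., 2020). GLASS (Wang & Zhang, 2022) handles such targets by marking their nodes with 1, marking all other nodes with 0, and running a GNN. By the theory of Zhang et al. (2021), a node-most-expressive GNN then produces *structural* embeddings, which agree exactly on isomorphic subgraphs.

No scalable GNN meets that hypothesis. Practical models are bounded by a low level of the Weisfeiler–Leman (WL) hierarchy, and Cai, Fürer & Immerman (1992), henceforth CFI, showed that a linear level can be necessary.

However, a worst-case bound says little about a typical subgraph. A CFI graph is built from small symmetric gadgets, and marking one node of a gadget removes its symmetry. A random subgraph of constant density does this to a constant fraction of all gadgets. With the max-zero-one trick of GLASS, the other subgraphs in the batch add further marks. So the labels might supply the power that the GNN lacks.

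**Present work** We show that the answer depends on the entropy of the labels, and we locate the transition exactly for quasiregular graphs. Below half a bit per node, the surviving symmetries can percolate. There is then an easy task on which no GNN of sublinear order does noticeably better than guessing (Theorem 1). Above half a bit, the surviving symmetries of *every* quasiregular graph break into pieces of logarithmic size (Theorem 2). This second result allows any degrees, any gadget sizes and non-abelian symmetry groups. Thus the cubic CFI graphs have the best possible noise threshold in this class.

## 2 Related Work

**Labeling trick.** Zhang et al. (2021) introduced the framework. Wang & Zhang (2022) applied it to subgraphs and counted pairs of subgraphs that labels help to separate. Neither work bounds the order needed for a typical subgraph.

**Random labels and smoothed analysis.** Random features that are unique to each node make GNNs universal (Abboud et al., 2021). Nerem et al. (2026) prove limits on message passing with finitely many random colors, using pairs of graphs that 2-WL separates. Our lower bound applies to every sublinear order. The closest upper bound is that of Anastos, Kwan & Moore (2025). After each node pair of an arbitrary graph is flipped with probability $100/n$, they canonize it using 2-WL and exhaustive search on small pieces. Their noise changes the edges, whereas ours only labels the nodes.

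**Hard graphs.** We use CFI graphs in the compact form of Fürer (2001), together with the treewidth strategy of Dawar & Richerby (2007). Multipedes are due to Gurevich & Shelah (1996). The group description of quasiregular coherent configurations is known (Hirasaka et al., 2018), and we rederive the part we need. Our moment bound follows the tree-graph method of Aizenman & Newman (1984). Our use of local sparsity follows Krivelevich (2018).

## 3 Preliminaries

Let $\mathcal G=(\mathbb V,\mathbb E,\boldsymbol X)$ be a simple graph with $n\ge2$ nodes and node features $\boldsymbol X$. A *labeling* is a map $x$ from $\mathbb V$ to a finite alphabet $\Sigma$. Isomorphisms preserve features and labels.

**Order of a model.** We write $(\mathcal G,x)\equiv_k(\mathcal G',x')$ if folklore $k$-WL does not distinguish the two labeled graphs. A *model of order $k$* is any function that is constant on $\equiv_k$-classes. GLASS with a message passing backbone has order 1.

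The *dimension* $\dim(\mathcal G,x)$ is the least $k$ for which every labeled graph $\equiv_k$-equivalent to $(\mathcal G,x)$ is isomorphic to it. For the zero-one labeling of a subgraph, it is the least order at which that subgraph can be separated from all non-isomorphic subgraphs of all graphs.

**Random subgraphs.** Unless stated otherwise, labels are drawn independently from a fixed distribution $\pi$. The target subgraph is induced by $S=\{v:x_v\in\Sigma_1\}$, where $\Sigma_1\subset\Sigma$ and $0<\pi(\Sigma_1)<1$. A label may thus carry side information in addition to membership in $S$. The *collision probability* and *collision entropy* are

$$q=\sum_{\sigma\in\Sigma}\pi(\sigma)^2,\qquad H(\pi)=-\log_2q. \tag{1}$$

Note that $H(\pi)<1/2$ exactly when $2q^2>1$.

**Quasiregular graphs.** Let $\chi$ be the stable 2-WL coloring of node pairs of the unlabeled graph $\mathcal G$. A *class* is a maximal set of nodes with the same value of $\chi(v,v)$.

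**Definition 1.** *$\mathcal G$ is **quasiregular** if, for every node $v$, the map $\chi(v,\cdot)$ is injective on the class of $v$.*

A sufficient condition is that marking any one node $v$ lets 1-WL separate all nodes with the same feature as $v$. Indeed, the partition given by $\chi(v,\cdot)$ is equitable and isolates $v$, so it refines this 1-WL partition. CFI graphs and multipedes, with their usual color classes as features, satisfy the condition.

## 4 A Failure of the Labeling Trick on Typical Subgraphs

Let $\Theta$ be a *base graph* whose vertices have degree 2 or 3. For a vertex $a$, let $A_a$ be the group of even-weight vectors over $\mathbb F_2$ indexed by the edges at $a$.

The graph $\mathcal G(\Theta)$ has a node $(a,f)$ with feature $a$ for each $f\in A_a$. These nodes form the *gadget* of $a$. For each base edge $e=ab$, the nodes $(a,f)$ and $(b,f')$ are adjacent when $f(e)=f'(e)$. This graph has degree at most six. It is quasiregular, since marking $(a,f)$ reveals every coordinate of every node of that gadget in two rounds of 1-WL.

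**Theorem 1.** *There is a sequence of graphs $\mathcal G(\Theta)$ with $n\to\infty$, and an isomorphism-invariant, polynomial-time computable property $\varphi(S)\in\{0,1\}$ of their subgraphs, for which the following holds. If $H(\pi)<1/2$, there is $\gamma>0$ such that, for all large $n$ in the sequence and all $k\le\gamma n$:*

1. *With probability at least $1-e^{-\gamma n}$, the same graph has a labeling $x'$ with $(\mathcal G,x')\equiv_k(\mathcal G,x)$ whose target $S'$ satisfies $\varphi(S')\ne\varphi(S)$. In particular, $\dim(\mathcal G,x)>k$.*
2. *Every model of order $k$ predicts $\varphi(S)$ with probability at most $1/2+e^{-\gamma n}$.*

The proof is in Appendices A.2–A.4. The constant has a simple source. A nonzero element of $A_a$ is a pair of edges at $a$, which we call a *transition*. At a cubic vertex it swaps two pairs of nodes, so it preserves the labels with probability $q^2$. A walk entering a cubic vertex can continue through two transitions. Walks through label-preserving transitions therefore multiply at rate $2q^2$.

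## 5 The Threshold

### 5.1 Above Half a Bit

One might hope to tolerate more noise by using larger gadgets, other groups or denser connections. Within quasiregular graphs, this is impossible.

**Theorem 2.** *For every $h>1/2$ there is a constant $C$ with the following property. Let $\mathcal G$ be any quasiregular graph. Label its nodes independently, from possibly different distributions, each with collision entropy at least $h$. Then $\dim(\mathcal G,x)\le C\log n$ with probability at least $1-1/n$.*

The proof, in Appendices A.6–A.8, follows a symmetry as it spreads from class to class. A class with $m$ nodes offers at most $m/2$ continuations. Each survives the labels with probability less than $2^{-m/4}$. This suffices for every $m$ except $6$, which needs a separate argument.

The logarithm cannot be removed.

**Proposition 1.** *For every fixed $\pi$ there is a sequence of quasiregular graphs on which $\dim(\mathcal G,x)=\Omega(\log n)$ with probability tending to one.*

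### 5.2 The Zero-One and Max-Zero-One Labeling Tricks

Suppose each node joins $S$ independently with a fixed probability $p\in(0,1)$. Zero-one labels then have $q=p^2+(1-p)^2$. Solving $2q^2=1$ gives

$$p_c=\frac{1-\sqrt{\sqrt2-1}}2\approx0.178. \tag{2}$$

**Corollary 1.** *Consider the order needed to embed $S$ structurally with high probability, in the worst case over quasiregular graphs. It is $\Theta(\log n)$ if $p_c<p<1-p_c$. It is $\Theta(n)$ if $p<p_c$ or $p>1-p_c$.*

Now draw a batch of such subgraphs independently. The max-zero-one trick labels their union and pools over the target. Its output is determined by a three-valued labeling: in the target, in another batch member only, or in neither. If the union has density $p$, this labeling has $q\ge p^2/2+(1-p)^2$. This exceeds $2^{-1/2}$ when $p\le1/6$.

**Corollary 2.** *Fix a batch size and subgraph densities whose union has density at most $1/6$. On the graphs of Theorem 1, max-zero-one GLASS with any backbone of order $o(n)$ predicts $\varphi$ with accuracy at most $1/2+o(1)$.*

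## 6 Conclusion

On quasiregular graphs, the order that the labeling trick needs for a typical subgraph drops from linear to logarithmic at half a bit of entropy per node. The lower bound shows that at least half a bit is necessary for any such guarantee on general graphs. We have not proved that half a bit is sufficient there, although we conjecture it. The critical case $H(\pi)=1/2$ and subgraphs with dependent memberships also remain open.

## 7 Reproducibility Statement

All results are theoretical. Appendix A.1 states the standard results we use, and the rest of the appendix contains the proofs.

## A Appendix

### A.1 Standard Results

**Pebble game** (Cai et al., 1992; Hella, 1996). Two graphs are $\equiv_k$-equivalent exactly when Duplicator wins the bijective game with $k+1$ pebble pairs. In each round, Spoiler lifts a pair and Duplicator chooses a bijection between the node sets. Spoiler then places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

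**Coherence.** A stable 2-WL color $\chi(u,w)$ determines adjacency, $\chi(w,u)$ and the classes of $u$ and $w$. If $\chi(u,w)=\chi(u',w')$, then for every $y$ there is a $y'$ with $\chi(u',y')=\chi(u,y)$ and $\chi(y',w')=\chi(y,w)$.

**Havens** (Seymour & Thomas, 1993). Suppose $D$ has treewidth at least $w$. Then every set $Y$ of at most $w$ vertices can be assigned a component $\beta(Y)$ of $D-Y$, so that $Y\subseteq Y'$ implies $\beta(Y')\subseteq\beta(Y)$.

**Cubic graphs.** There are connected cubic graphs $\Lambda_N$ on $N$ vertices, for all large even $N$, with the following properties.

- (i) For every fixed $\ell$, all but $o(N)$ balls of radius $\ell$ are trees.
- (ii) For every $\eta>0$ there is $\delta>0$ such that, for large $N$, every set $W$ of at most $\delta N$ vertices spans at most $(1+\eta)|W|$ edges.

For each fixed $\ell$ and $\eta$, a random cubic graph is connected and has these properties with high probability (Bollobás, 2001; Hoory et al., 2006, Theorem 4.16). A diagonal choice gives a single sequence.

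### A.2 Twists That the Labels Do Not Expose

For $\tau\in\mathbb F_2^{E(\Theta)}$, define $\mathcal G^\tau$ like $\mathcal G=\mathcal G(\Theta)$, but with the adjacency rule $f(e)+f'(e)=\tau(e)$. We identify an edge with its indicator vector.

A *shift* $s=(s_a)$, where $s_a\in A_a$, maps $(a,f)$ to $(a,f+s_a)$. For $e=ab$, put $\partial s(e)=s_a(e)+s_b(e)$. Then $s$ is an isomorphism from $\mathcal G^\tau$ to $\mathcal G^{\tau+\partial s}$.

Every isomorphism between two such graphs is a shift. It fixes each gadget because of the features. It also preserves the partition of gadget $a$ by the coordinate $e=ab$, since this is the partition by neighborhoods in gadget $b$. So it adds a constant to each coordinate.

Fix a labeling $x$. A transition at $a$ is *open* if adding it preserves $x$ on gadget $a$. Together with zero, the open transitions form a subgroup of $A_a$. Let $\Theta_x$ consist of the edges that belong to an open transition at each of their two ends. By the subgroup property, any two edges of $\Theta_x$ at a common vertex form an open transition.

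**Lemma 1.** *If an edge $e$ lies in a component $D$ of $\Theta_x$ of treewidth at least $k+1$, then $(\mathcal G^\tau,x)\equiv_k(\mathcal G^{\tau+e},x)$ for every $\tau$.*

*Proof.* Let $\beta$ be a haven of $D$, and let $Y$ be the set of vertices of $D$ whose gadgets hold pebbles. Duplicator maintains a label-preserving shift $s$ that agrees with the pebbles and satisfies $\partial s=e+e'$. Here $e'$ is an edge of $D$ with an endpoint $r\in\beta(Y)$.

This shift respects all adjacencies except those over $e'$. Since gadget $r$ is unpebbled, the pebbles define a partial isomorphism. Initially $s=0$ and $e'=e$. Lifting a pebble keeps $r\in\beta(Y)$.

To choose her bijection, Duplicator treats each base vertex $a$ separately. She picks $r'\in\beta((Y\cup\{a\})\cap D)$ and a path from $r$ to $r'$ inside $\beta(Y)$. Adding open transitions along this path moves $e'$ to an edge at $r'$ and changes no pebbled gadget. Call the resulting shift $s^{(a)}$. Her bijection acts as $s^{(a)}$ on gadget $a$. If Spoiler plays in gadget $a$, she continues with $s^{(a)}$ and $r'$. $\square$

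### A.3 The Open Graph Has Linear Treewidth

Take two copies of $\Lambda_N$ and subdivide one edge in each. Join the two new vertices by a path with $N$ interior vertices, called the *bridge*. This is our base graph $\Theta$. The graph $\mathcal G(\Theta)$ has $n=10N+8$ nodes.

The *excess* of a graph is its number of edges minus its number of non-isolated vertices.

**Lemma 2.** *For fixed $\varepsilon>0$, a subgraph of $\Lambda_N$ with excess at least $\varepsilon N$ has treewidth $\Omega(N)$.*

*Proof.* Take $\delta$ from (ii) with $\eta=\varepsilon/2$. Consider a rooted tree decomposition of width $t$. Repeatedly choose a lowest bag whose subtree contains more than $\delta N$ remaining vertices, delete the vertices of that bag, and set the subtree aside.

This deletes at most $(t+1)/\delta$ vertices and leaves components of size at most $\delta N$. By (ii), the excess is at most $\varepsilon N/2+3(t+1)/\delta$. Hence $t+1\ge\varepsilon\delta N/6$. $\square$

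**Lemma 3.** *If $2q^2>1$, then with probability $1-e^{-\Omega(N)}$, the part of $\Theta_x$ in each copy of $\Lambda_N$ has treewidth $\Omega(N)$.*

*Proof.* At a cubic vertex, a given transition is open with probability $q^2$. Two given transitions are both open exactly when the gadget has a constant label. This has probability $\alpha=\sum_\sigma\pi(\sigma)^4$, where $0<\alpha\le q^2$.

Let $E_\ell(a\to b)$ be the event that the edge $ab$ extends beyond $b$ to a non-backtracking walk through $\ell$ open transitions. These events decrease with $\ell$. On the cubic tree, their probabilities satisfy

$$y_0=1,\qquad y_{\ell+1}=2q^2y_\ell-\alpha y_\ell^2. \tag{3}$$

The right side is increasing on $[0,1]$ and has the fixed point $y=(2q^2-1)/\alpha\in(0,1]$. So $y_\ell\ge y$ for all $\ell$, and the sequence converges. Fix $\ell\ge1$ with $3(y_{\ell-1}-y_\ell)\le\alpha y^3/2$.

In one copy, let $F$ consist of the unsubdivided edges for which $E_\ell$ holds in both directions. Then $F\subseteq\Theta_x$. Consider a vertex $a$ whose ball of radius $\ell+2$ is a tree avoiding the subdivision vertex. By (i), all but $o(N)$ vertices are of this kind.

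If gadget $a$ is constant and $E_\ell(a\to b)$ holds for all three neighbors $b$, then $a$ has degree 3 in $F$. This has probability at least $\alpha y^3$.

Suppose instead that $ab$ is the only edge of $F$ at $a$. By $E_\ell(b\to a)$, there is an open transition $\{ab,ac\}$ for which $E_{\ell-1}(a\to c)$ holds. This transition and $E_\ell(a\to b)$ imply $E_\ell(c\to a)$. Since $ac\notin F$, the event $E_\ell(a\to c)$ fails. So degree 1 has probability at most $3(y_{\ell-1}-y_\ell)$.

The excess of $F$ is half the difference between its numbers of vertices of degree 3 and degree 1. Its expectation is therefore at least $(\alpha y^3/4-o(1))N$. Changing one label changes the excess by $O(1)$. By the bounded differences inequality, the excess is at least $\alpha y^3N/5$ with probability $1-e^{-\Omega(N)}$. Now apply Lemma 2. $\square$

### A.4 Proof of Theorem 1

*Proof.* We first define the task. Let $z$ be the zero-one labeling of $S$. Let $L(S)$ be the set of base edges that can be reached from an edge of the first copy through a possibly empty chain of transitions open for $z$.

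For each $a$, choose $t_a\in A_a$ so that the word $(z(a,f+t_a))_{f\in A_a}$ is lexicographically least, for a fixed order on $A_a$. Put

$$\varphi(S)=\sum_{e\in L(S)}\partial t(e)\pmod2. \tag{4}$$

Another choice of $t_a$ differs by an open transition. Its two edges are both in $L(S)$ or both outside it. So $\varphi$ is well defined, and it is computable in polynomial time.

Applying a shift $s$ to a labeling leaves the open transitions unchanged, because each $A_a$ is abelian. It replaces $t$ by $t+s$. Therefore

$$\varphi(sS)=\varphi(S)+\sum_{e\in L(S)}\partial s(e). \tag{5}$$

The automorphisms of $\mathcal G$ are the shifts with $\partial s=0$, so $\varphi$ is invariant.

Call $x$ *good* if the conclusion of Lemma 3 holds and some interior vertex of the bridge has no transition open for $z$. Each bridge transition is open for $z$ independently, with a fixed probability below one. So $x$ is good with probability $1-e^{-\Omega(n)}$.

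For good $x$, choose an edge $e_1$ in the first copy and an edge $e_2$ in the second, each in a component of $\Theta_x$ of linear treewidth. Then $e_1\in L(S)$ and $e_2\notin L(S)$. Summing transitions, open or not, along a path from $e_1$ to $e_2$ gives a shift $s$ with $\partial s=e_1+e_2$. Make all these choices depend only on $\Theta_x$, and let $x'=sx$.

For $k\le\gamma n$ with $\gamma$ small, two applications of Lemma 1 give

$$(\mathcal G,x)\equiv_k(\mathcal G^{e_1},x)\equiv_k(\mathcal G^{e_1+e_2},x)\cong(\mathcal G,x').$$

By (5), $\varphi(S')\ne\varphi(S)$. This proves part 1.

The map $x\mapsto x'$ preserves the open transitions of both $x$ and $z$, so it is an involution on good labelings. It only permutes labels, so it preserves probabilities. A model of order $k$ is correct on at most one labeling in each pair $\{x,x'\}$. This proves part 2. $\square$

### A.5 Proof of Proposition 1

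*Proof.* Let $n_0=10N+8$. Take $\lceil n_0q^{-n_0}\rceil$ disjoint copies of $\mathcal G(\Theta)$ with distinct features. Then $\log n=\Theta(N)$.

A copy has constant labels with probability at least $(\max_\sigma\pi(\sigma))^{n_0}\ge q^{n_0}$. So some copy does with probability at least $1-e^{-n_0}$. All transitions of that copy are open, and its base graph has treewidth $\Omega(N)$ by Lemma 2.

By Lemma 1, twisting one of its edges gives a $\equiv_k$-equivalent labeled graph for some $k=\Omega(N)$. This graph is not isomorphic to the original, because every vector $\partial s$ has even weight. $\square$

### A.6 The Groups of a Quasiregular Graph

From now on, $\mathcal G$ is any quasiregular graph, with classes $\mathbb V_1,\mathbb V_2,\dots$. Let $A_i$ be the group of permutations of $\mathbb V_i$ that preserve $\chi$.

For $i\ne j$, call $g\in A_i$ and $h\in A_j$ *partners* if $\chi(gu,hw)=\chi(u,w)$ for all $u\in\mathbb V_i$ and $w\in\mathbb V_j$. The partner pairs form a subgroup of $A_i\times A_j$.

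**Lemma 4.**

1. *$A_i$ acts regularly on $\mathbb V_i$.*
2. *If $\chi(gu,hw)=\chi(u,w)$ for one pair $(u,w)$, then $g$ and $h$ are partners. Every $g\in A_i$ has a partner in $A_j$.*
3. *For distinct $i,j,k$, any two partners in $A_i$ and $A_k$ have a common partner in $A_j$.*

*Proof.* Let $u$ and $v$ lie in one class. We claim that

$$\chi(u,v)=\chi(u',v')\ \text{ and }\ \chi(u,w)=\chi(u',w')\quad\Longrightarrow\quad\chi(v,w)=\chi(v',w'). \tag{6}$$

Coherence gives a $y'$ with $\chi(u',y')=\chi(u,v)$ and $\chi(y',w')=\chi(v,w)$. Quasiregularity forces $y'=v'$, which proves (6).

Given $u,u'\in\mathbb V_i$, coherence and quasiregularity give a unique permutation $g$ of $\mathbb V_i$ with $\chi(u',gv)=\chi(u,v)$ for all $v$. By (6), $g\in A_i$. This proves part 1.

The first claim of part 2 follows by applying (6) on each side. For the second, fix $u$ and $w$, and choose $w'$ with $\chi(gu,w')=\chi(u,w)$. The element taking $w$ to $w'$ is a partner of $g$.

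For part 3, let $g\in A_i$ and $h\in A_k$ be partners. Fix $u\in\mathbb V_i$, $y\in\mathbb V_j$ and $w\in\mathbb V_k$. Apply coherence to $\chi(u,w)=\chi(gu,hw)$ and take the element sending $y$ to $y'$. $\square$

Let $K_{ij}\le A_i$ consist of the partners of the identity of $A_j$. By part 2, it is a normal subgroup, and partnership is an isomorphism $A_i/K_{ij}\cong A_j/K_{ji}$.

Now fix a labeling $x$, and let $T_i\le A_i$ be the subgroup that preserves it. A family of subsets $B_i\subseteq T_i$ is *consistent* if every element of $B_i$ has a partner in $B_j$ for every $j\neq i$. Unions of consistent families are consistent, and so are the subgroups they generate. Let $(B_i)$ be the largest consistent family. It consists of subgroups.

Join classes $i$ and $j$ in the *live graph* if $B_i\not\subseteq K_{ij}$. By consistency, this relation is symmetric. Classes with trivial $B_i$ are isolated.

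**Lemma 5.** *Suppose that every live component containing a class with nontrivial $B_i$ has at most $z$ nodes in total. Then $\dim(\mathcal G,x)\le z+2$.*

*Proof.* Let $\chi^*$ be the stable 2-WL coloring of $(\mathcal G,x)$. It refines $\chi$. Call its node classes *cells*.

Let $B_i'$ consist of those $g\in A_i$ for which $u$ and $gu$ share a cell for some $u$. Take such a $g$ and $u$. For every node $w$ there is a $w'$ with $\chi^*(gu,w')=\chi^*(u,w)$.

- If $w\in\mathbb V_i$, then $w'=gw$. So $g$ preserves the labels.
- If $w\in\mathbb V_j$ with $j\ne i$, the element taking $w$ to $w'$ lies in $B_j'$ and is a partner of $g$.

Thus $(B_i')$ is consistent, and every cell of $\mathbb V_i$ lies in an orbit of $B_i$.

If distinct classes $i,j$ are not adjacent in the live graph, all pairs in $B_i\times B_j$ are partners. So $\mathcal G$ is complete or empty between any cell of $\mathbb V_i$ and any cell of $\mathbb V_j$.

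Let $(\mathcal G',x')\equiv_{z+2}(\mathcal G,x)$. Corresponding cells have equal sizes and equal numbers of edges between them. For a component as in the statement, let Spoiler pebble all its nodes. Three pebble pairs remain, so Duplicator's answers preserve cells. They form an isomorphism onto the corresponding cells of $\mathcal G'$. Classes with trivial $B_i$ consist of singleton cells, which we match by color.

All remaining pairs of cells are complete or empty in both graphs. So these maps combine into an isomorphism. $\square$

### A.7 Following a Symmetry

Put $q=2^{-h}$, so that $2q^2<1$, and let

$$\theta=\max\{(2q^2)^{1/4},\,q^{1/12}\}<1.$$

We define an exploration whose possible choices do not depend on the labels. Fix a nonempty set $U$ of classes. A *start* is a class $i\in U$ carrying an element $g_i\in A_i$. It forms layer 0.

A class $i$ carrying $g_i$ *forces* a class $j$ if $g_i\notin K_{ij}$. Layer $\ell+1$ consists of the unvisited classes outside $U$ that are forced by a class of layer $\ell$. The *parent* of such a class is its forcing class of least index in layer $\ell$.

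We visit each layer in increasing order of index. At class $j$ with parent $i$, we choose an *option*. The options are the partners of $g_i$ in $A_j$, which form a nontrivial coset of $K_{ji}$. Class $j$ then carries the chosen element, and the option is *valid* if that element lies in $T_j$.

There are two exceptions, both with $|A_j|=6$ and $|K_{ji}|=3$.

- If $A_j$ is cyclic, the coset consists of an involution and two mutually inverse generators. We discard one of the generators.
- If $A_j\cong S_3$, the only option is *stop*. Class $j$ then carries no element and forces nothing. This option is valid if the two orbits of $K_{ji}$ have the same multiset of labels.

A *trace* is a start followed by the first $s\ge1$ steps of this process. It is valid if all its options are.

**Lemma 6.** *At a class with $m$ nodes, the probabilities that the options are valid sum to at most $\theta^m$.*

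*Proof.* A nonidentity element of $A_j$ has no fixed point. By Hölder's inequality, the labels on a cycle of length $o\ge2$ agree with probability at most $\prod_v\|\pi_v\|_o\le q^{o/2}$, where $\pi_v$ is the distribution at node $v$. So the element lies in $T_j$ with probability at most $q^{m/2}$.

The size of the coset is a proper divisor of $m$. Hence there is one option if $m$ is prime, there are at most two if $m\in\{4,6\}$, and there are at most $m/2$ if $m\ge8$. In every case there are at most $2^{m/4}$. The sum is thus at most $(2q^2)^{m/4}$.

For a stop, condition on five of the six labels. At most one value of the sixth makes the option valid. So its probability is at most $\sqrt q\le\theta^6$. $\square$

A trace carries only one element per class. Nevertheless, traces reach an entire live component.

**Lemma 7.** *If a class $j\notin U$ is connected to $U$ in the live graph, then some valid trace ends at $j$.*

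*Proof.* **The path.** Let $p_0$ be a class of $U$ nearest to $j$. Delete the other classes of $U$ from the live graph, and measure distances from $p_0$. Build a shortest path $p_0,\dots,p_d=j$ backward: $p_{\ell-1}$ is the neighbor of $p_\ell$ of least index at distance $\ell-1$.

**The elements.** We construct proper subgroups $J_\ell<B_{p_\ell}$ with the following property for $\ell<d$. Every $g\in B_{p_\ell}\setminus J_\ell$ forces $p_{\ell+1}$ and has a partner in $B_{p_{\ell+1}}\setminus J_{\ell+1}$.

Take $J_d=\{1\}$. For the backward step, write $a=p_\ell$, $b=p_{\ell+1}$ and $K=B_b\cap K_{ba}$. Since $ab$ is live, $K$ is a proper normal subgroup of $B_b$. By consistency, partnership gives a surjective homomorphism $B_a\to B_b/K$.

- If $K\subseteq J_{\ell+1}$, let $J_\ell$ be the preimage of $J_{\ell+1}/K$.
- Otherwise, let $J_\ell$ be the kernel. In this case no coset of $K$ is contained in $J_{\ell+1}$.

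Both choices have the required property.

**No interior class stops.** Let $a,b,c$ be consecutive on the path, and suppose $A_b\cong S_3$ and $|K_{ba}|=3$. The subgroup $K_{bc}$ is proper and normal, so $K_{bc}\subseteq K_{ba}$.

Take $g\in B_a\setminus K_{ab}$. If $g\in K_{ac}$, part 3 of Lemma 4 gives $g$ a partner in $K_{bc}\subseteq K_{ba}$. This contradicts $g\notin K_{ab}$. Hence $ac$ is live, which is impossible on a shortest path.

**The trace.** Start with an element of $B_{p_0}\setminus J_0$. At every class $i$ that does not stop, choose a partner in $B_i$. At $p_\ell$, choose it outside $J_\ell$. A discarded generator can be replaced by its inverse, which belongs to the same subgroups. These options are valid. Stops are also valid, because a partner in $B_i$ preserves the labels and exchanges the two orbits.

Every forcing step follows a live edge. So classes in layer $\ell$ have distance at most $\ell$, and $p_\ell$ cannot occur before layer $\ell$. By induction, it is forced by $p_{\ell-1}$ from layer $\ell-1$. Any other class forcing it from that layer is a live neighbor at distance exactly $\ell-1$. Its parent is therefore $p_{\ell-1}$, and the prescribed choice is available. We end the trace at $j$. $\square$

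### A.8 Proof of Theorem 2

*Proof.* Fix a class $i_0$. Let $Z$ be the number of nodes in its live component if $B_{i_0}$ is nontrivial, and let $Z=0$ otherwise. We bound $\mathbb E[Z^r]$ by encoding $r$-tuples $(v_1,\dots,v_r)$ of nodes of this component.

Begin with $U=\{i_0\}$ and process the tuple in order.

- If $v_a$ lies in a class of $U$, record $v_a$.
- Otherwise, use Lemma 7 to record a valid trace from $U$ that ends at the class of $v_a$. Record $v_a$ as well, and add the visited classes to $U$.

Different tuples give different records. Call a record valid if $T_{i_0}$ is nontrivial and all its traces are valid. Then $Z^r$ is at most the number of valid records. The conditions in one record concern distinct classes, so they are independent.

Consider the records whose final set $U$ has exactly $M$ nodes. We weight the probability of each record by $\theta^{-M/3}$, charging $\theta^{-m/3}$ to each class of size $m$.

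If class $i_0$ has size $m$, then $T_{i_0}$ is nontrivial with probability at most $mq^{m/2}\le3\theta^m$. Its weighted contribution is at most 3.

By Lemma 6, a step of a trace at a class of size $m\ge2$ contributes at most $\theta^{2m/3}\le\theta^{2/3}\theta^{m/3}$, summed over its options. At the last step there are also $m$ choices of $v_a$. So all traces from one start contribute at most

$$\kappa=\Big(\sup_{m\ge1}m\theta^{m/3}\Big)\sum_{s\ge1}\theta^{2s/3}<\infty.$$

Since $|A_i|=|\mathbb V_i|$, there are at most $M$ starts. There are also at most $M$ nodes already in $U$. Each of the $r$ entries thus contributes at most $(1+\kappa)M$. Removing the weights gives

$$\mathbb E[Z^r]\le\sum_{M\ge1}3\,\theta^{M/3}\big((1+\kappa)M\big)^r\le(C_0r)^r, \tag{7}$$

where $C_0$ depends only on $h$. The last inequality uses $M^r\theta^{M/6}\le(6r/\ln(1/\theta))^r$ and sums the remaining geometric series.

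Take $r=\lceil2\ln n\rceil$. Markov's inequality gives $\Pr(Z\ge eC_0r)\le e^{-r}\le n^{-2}$. There are at most $n$ choices of $i_0$. So with probability at least $1-1/n$, Lemma 5 applies with $z=O(\log n)$. $\square$
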